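# Randomly Selected Elemental Inequalities: How Many Are Needed to Prove Subadditivity, and an Application to Regenerating Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy linear program (LP) still gives a valid outer bound when only a subset of the elemental inequalities is kept. We ask how large a uniformly random subset must be. Each elemental mutual information inequality on $N$ variables is kept independently with probability $p$, no symmetry relations are imposed, and the target is the subadditivity of entropy. We prove two results, each holding with probability tending to one as $N\to\infty$. If $p\le N^{-\theta}$ for any fixed $\theta>0$, the bound computed by the relaxed LP is too weak by a superpolynomial factor. If $p\ge C_0/\ln^4N$ for a suitable constant $C_0$, the bound is exact. The required fraction therefore vanishes, but more slowly than any power of $N$. As an application, we prove the same two statements for the minimum repair bandwidth of $(n,n-1,n-1)$ regenerating codes.

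## I. Introduction

Many converse bounds in information theory are sums of Shannon-type inequalities, and Yeung's framework [1] turns the search for such a sum into a linear program. The obstacle is size, since $N$ random variables give $N+\binom N2 2^{N-2}$ elemental inequalities. Removing redundant inequalities helps only so far. For regenerating codes on five nodes, the minimal systems on labeled variables found by Jing et al. [2] still have more than thirty million inequalities.

Chen and Tian [3] proposed solving relaxed LPs that keep only a selected subset of the inequalities. They obtained all but one segment of the $(6,5,5)$ storage-repair tradeoff, and Tian has since settled that case [4] and all cases with $k=d$ [5]. Their subsets are grown by unions and intersections. They set aside uniform random selection on the ground that, in a small random subset, most joint entropies occur only once and cannot cancel.

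This raises a question that does not appear to have been studied: when does random selection start to work? The cancellation argument suggests that a small fraction of the inequalities might suffice. With a fraction $10/N$, every joint entropy already occurs at least twice with high probability.

In this work we answer the question, up to a factor $N^{o(1)}$, for the inequality $H(X_1,\dots,X_N)\le\sum_iH(X_i)$. It has a proof with only $\binom N2$ well-chosen elemental inequalities. We show that a random fraction $N^{-\theta}$ loses a superpolynomial factor, however small the constant $\theta>0$ is, while a random fraction of order $1/\ln^4N$ loses nothing. The number of random inequalities needed is thus $N^{2-o(1)}2^N$. For small $\theta$ the relaxed LP does prove a positive bound, so the failure is not caused by a lack of cancellation.

The closest earlier work is by Kahle, Paquette and Roldán [6], who keep each square of the hypercube with probability $p$ and show that homology vanishes at $p=1/2$. The random object is the same as ours, but their question concerns signed combinations of squares, and ours concerns nonnegative combinations of inequalities. Random squares also appear in the testing of submodularity [7], [8]. There the function is fixed before the squares are drawn, whereas an LP solution is chosen afterwards. The ideas that we borrow are credited where they are used.

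## II. The Entropy Linear Program with Random Constraints

Write $Kx=K\cup\{x\}$, $K-x=K\setminus\{x\}$ and $f(x|K)=f(Kx)-f(K)$. A *square* $s=(i,j|K)$ consists of a set $K\subseteq[N]$ and an unordered pair $\{i,j\}$ outside $K$. Its *bottom* is $K$ and its *top* is $Kij$. Put
$$\Delta_sf=f(Ki)+f(Kj)-f(Kij)-f(K).$$
The LP variables are the values $h(S)$, with $h(\emptyset)=0$. The elemental inequalities are $\Delta_sh\ge0$ for all squares, together with
$$h(i\,|\,[N]-i)\ge0,\qquad i\in[N].\tag{1}$$

We always keep (1), and we *select* each square independently with probability $p$. A function $h$ is *admissible* if $h(\emptyset)=0$ and $\Delta_sh\ge0$ for all selected $s$. Let $P^*_p$ be the optimal value of
$$\text{minimize }\beta\quad\text{subject to: } h\text{ admissible},\ (1),\ \ h([N])\ge1,\ \ h(i)\le\beta\ \ (i\in[N]).\tag{2}$$

With all squares present the value is $1/N$, attained by independent variables. This optimal code meets every square with equality, so the side information rule of [3], which keeps the inequalities that are tight for an optimal code, discards no square.

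Throughout, $N$ is sufficiently large, and "w.h.p." means with probability tending to one.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $\lambda=\ln(1/p)$ satisfy $(\ln N)^{3/4}\le\lambda\le\ln N$. Then w.h.p. there is a nondecreasing admissible $h$ such that $h(S)=1$ whenever $|S|\ge6\exp((\ln N)^{1/5})$, and*
$$h(i)\le\exp\!\big(-c\lambda^2\ln\ln N/\ln N\big)\qquad\text{for all }i.$$
*In particular, if $\theta\in(0,1]$ is fixed and $p\le N^{-\theta}$, then w.h.p. $P_p^*\le N^{-c\theta^2\ln\ln N}$.*

**Theorem 2.** *There is a constant $C_0$ such that, if $p\ge C_0/\ln^4N$, then w.h.p. every admissible $h$ satisfies $h([N])\le\sum_ih(i)$. In particular, w.h.p. $P^*_p=1/N$.*

Removing squares only enlarges the set of admissible functions. Hence the last claim of Theorem 1 follows from the first, and in Theorem 2 we may assume $p=C_0/\ln^4N$.

## III. A Polynomially Small Fraction Is Not Enough

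In this section we prove Theorem 1. We need a function whose increments typically grow with the size of the set, yet never grow across a selected square. We build one piece for each range of set sizes and then add the pieces.

A *scale* is an integer $k$ with $\ln^2N\le k\le\exp((\ln N)^{1/5})$. Its parameters are
$$L=7k,\quad\eta=\lceil3\ln k\rceil,\quad t=\Big\lfloor\frac{\lambda}{4\ln L}\Big\rfloor,\quad\mu=\Big\lceil\frac{30k\ln N}{t}\Big\rceil,\quad\gamma=\frac{\lambda}{32\mu^2},\quad a=\gamma\mu k.$$
Uniformly over the scales,
$$1\le t\le\ln N\le\sqrt k,\quad\ln k=o(\lambda),\quad5\eta L\le\mu=o(\lambda k),\quad a=\Theta\Big(\frac{\lambda^2}{\ln N\ln k}\Big).\tag{3}$$

### A. Measuring How Unusual a Set Is

Let $\omega_{ij}$ record which squares with pair $\{i,j\}$ are selected. These records are independent. Let $\mathcal F_S$ be the $\sigma$-field generated by the $\omega_{ij}$ with $i,j\in S$. Define
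$$Y_{(i,j|C)}=\frac14\Big(1+\frac1p\sum_{K\subseteq C}(|C|+1)^{-|C\setminus K|}\,\mathbf 1\{(i,j|K)\text{ selected}\}\Big).$$
This is a function of $\omega_{ij}$, it is at least $1/4$, and its mean is at most $(1+e)/4<1$. If $|C|<L$, and $(i,j|K)$ is selected for some $K\subseteq C$ with $|C\setminus K|\le t$, then
$$4Y_{(i,j|C)}\ge e^\lambda L^{-t}\ge e^{3\lambda/4}.\tag{4}$$

To detect many nested selected squares that share an element $i\notin K$, define
$$V(i|K)=\frac13\sum_{K\subseteq B\subseteq[N]-i}N^{-|B\setminus K|}\operatorname*{avg}_{\prec}\prod_{j\in K}Y_{(i,j|B_{\prec j})}.$$
The average is over the orderings of $B$, and $B_{\prec j}$ is the set of predecessors of $j$. The factors in each product are independent, so $\mathbb EV(i|K)\le e/3<1$. Also, $V(i|K)$ is independent of $\mathcal F_K$.

The next lemma is modeled on the Kolmogorov–Levin symmetry of information [9], with a fixed point in place of a universal semimeasure.

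**Lemma 1.** *For each scale, with probability at least $1-2/N$, there is an integer-valued function $D$ on the sets of size at most $L$ such that, wherever defined,*
$$0\le D\le15k\ln N,\qquad\Delta_sD\le\eta-\ln(4Y_s),\qquad D(i|K)\ge\ln(1+V(i|K))-\eta.$$

*Proof.* Consider families $(Z_S)_{|S|\le L}$ in which $Z_S\ge1/6$ is $\mathcal F_S$-measurable and $\operatorname{avg}_{|S|=m}\mathbb EZ_S\le1$ for every $m$. They form a nonempty compact convex set of finite dimension. Put $\bar Z_K=\operatorname{avg}_{x\notin K}\mathbb E[Z_{Kx}|\mathcal F_K]$ for $|K|<L$, and $\bar Z_K=0$ for $|K|=L$. With empty averages read as zero, define
$$6Z'_S=1+\bar Z_S+\operatorname*{avg}_{Ki=S}Z_K\big(1+V(i|K)\big)+\operatorname*{avg}_{Kij=S}Y_{(i,j|K)}\frac{Z_{Ki}Z_{Kj}}{\bar Z_K}.$$

Averaged over $|S|=m$, the first three terms have means at most $1$, $1$ and $2$. In the fourth term, $Y_{(i,j|K)}$, $Z_{Ki}$ and $Z_{Kj}$ are independent given $\mathcal F_K$. For nonnegative numbers $z_i$, the average of $z_iz_j$ over distinct $i,j$ is at most twice the square of their average. The averaged mean of the fourth term is therefore at most $2\operatorname{avg}_K\mathbb E\bar Z_K\le2$.

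Thus $Z\mapsto Z'$ maps the set continuously into itself, and Brouwer's theorem gives a fixed point. At that point $Z_K\ge\bar Z_K/6$, so
$$Z_{Kij}Z_K\ge\frac{Y_{(i,j|K)}Z_{Ki}Z_{Kj}}{18L^2},\qquad Z_{Ki}\ge\frac{Z_K(1+V(i|K))}{6L}.$$
By Markov's inequality, $Z_S\le N^{2|S|}$ for all $S$, except with probability $\sum_{m\ge1}N^{-m}\le2/N$. Take $D(S)=\lfloor\ln(6Z_S)\rfloor$. ∎

### B. A Closure Operator

We next minimize over supersets, as in Hrushovski's predimension construction [10]. For $|T|\le L$ and $|S|\le6k$, put
$$g(T)=\mu|T|-\eta\binom{|T|}2-D(T),\qquad\delta(S)=\min\{g(T):T\supseteq S,\ |T|\le L\}.$$
Lemma 1 gives $\Delta_sg\ge\ln(4Y_s)\ge0$ for every square. So $g$ is submodular on pairs of sets whose union has size at most $L$.

The increments of $g+D$ lie in $[4\mu/5,\mu]$, and $0\le D\le\mu t/2$. Hence every minimizer $T$ for $S$ has $|T\setminus S|\le t$, and
$$\mu(0.9|S|-t/2)\le\delta(S)\le\mu|S|.\tag{5}$$

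Suppose that $T$ and $T'$ are minimizers for $S$ and $S'$, and that $S\subseteq T'$. Then $|T\cup T'|\le6k+2t\le L$ and $g(T\cap T')\ge g(T)$, so $T\cup T'$ is a minimizer for $S'$. It follows that each $S$ has a largest minimizer $\operatorname{cl}(S)$, and that
$$S\subseteq\operatorname{cl}(S')\ \Longrightarrow\ \operatorname{cl}(S)\subseteq\operatorname{cl}(S').\tag{6}$$
If $x\in\operatorname{cl}(K)$, then $\operatorname{cl}(Kx)=\operatorname{cl}(K)$ and $\delta(x|K)=0$. Otherwise, by integrality and Lemma 1,
$$1\le\delta(x|K)\le g(x|\operatorname{cl}(K))\le2\mu.$$

**Lemma 2.** *If $s=(i,j|K)$ is selected, $|K|\le6k-2$, and $i,j\notin\operatorname{cl}(K)$, then $\Delta_se^{\gamma\delta}\ge\gamma e^{\gamma\delta(K)}$.*

*Proof.* Let $T_1=\operatorname{cl}(Ki)$ and $T_2=\operatorname{cl}(Kj)$. If $j\in T_1$, the left side equals $e^{\gamma\delta(Kj)}-e^{\gamma\delta(K)}$ and the claim follows. The case $i\in T_2$ is symmetric.

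Otherwise let $C=T_1\cap T_2$. Then
$$\Delta_s\delta\ge g(T_1)+g(T_2)-g(T_1\cup T_2)-g(C).$$
By the chain rule, the right side is a sum of terms $\Delta_{s'}g\ge0$, and we can arrange for $(i,j|C)$ to be among the $s'$. Since $|C\setminus K|\le t$, (4) gives $\Delta_s\delta\ge\lambda/2$. With $u=\delta(i|K)$ and $v=\delta(j|K)$,
$$
\begin{aligned}
e^{-\gamma\delta(K)}\Delta_se^{\gamma\delta}
&\ge e^{\gamma(u+v)}(1-e^{-\gamma\lambda/2})-(e^{\gamma u}-1)(e^{\gamma v}-1)\\
&\ge e^{\gamma(u+v)}\big(\gamma\lambda/4-4\gamma^2\mu^2\big)\ \ge\ \gamma\lambda/8\ \ge\ \gamma.\qquad∎
\end{aligned}
$$

### C. The Function for One Scale

For $|S|\le6k$, the growing part of our function is
$$F(S)=\frac{k^3}\gamma\max\{e^{\gamma\delta(S)-2a}-e^{-a},\,0\}.$$
It vanishes until $\delta$ reaches $\mu k$, and it can violate selected squares at that point. The preceding scale will have to absorb these violations. However, $F$ has no slack on a square with $i$ or $j$ in $\operatorname{cl}(K)$, so we add a small term that supplies some.

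An *$x$-step* $A\to A'$ is given by a selected square $(x,j|K)$ with $|K|\le6k-2$ such that $A=\operatorname{cl}(K)$ contains $x$ but not $j$, and $A'=\operatorname{cl}(Kj)$. Note that $A\subsetneq A'$. An *$x$-chain* is a sequence of consecutive $x$-steps, possibly of length zero.

Put $\psi_x(A)=0$ if some $x$-chain ending at $A$ starts at a set of size less than $3k$. Otherwise let $\psi_x(A)\ge1$ be $7k$ minus the largest length of an $x$-chain ending at $A$. Every $x$-step then satisfies
$$\psi_x(A')\le\max\{\psi_x(A)-1,\,0\}.\tag{7}$$
Define
$$W(S)=\sum_{x\in S}\psi_x(\operatorname{cl}(S)),\qquad\Psi=W-W^2/k^4.$$
Then $0\le\Psi\le W\le42k^2$. For $x\in\operatorname{cl}(K)\setminus K$ and $\psi=\psi_x(\operatorname{cl}(K))$, we have $W(Kx)=W(K)+\psi$, and so
$$\max\{\psi-\tfrac12,\,0\}\le\Psi(x|K)\le\psi.\tag{8}$$
Moreover, $\Psi(S)\ne0$ requires $|S|\ge3k-t$. By (5), every set of size at least $3k-t-2$ has $\delta\ge2\mu k$.

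Let $F^*\ge1$ be the value of the formula for $F$ at $\delta=5\mu k$. Define $G=\min\{F+\Psi,F^*\}$ on sets of size at most $6k$, and $G=F^*$ on larger sets. By (5), $G=0$ for $|S|\le k$, and $G=F^*$ for $|S|\ge6k-1$.

**Lemma 3.** *The function $G$ is nondecreasing, and each selected square $s=(i,j|K)$ satisfies the following.*

*(a) $\Delta_sG\ge-k^5e^{-a}$. If $\Delta_sG<0$, then $k-2\le|K|\le9k/8$ and $i,j\notin\operatorname{cl}(K)$.*

*(b) If $4k-2\le|K|\le9k/2$, then either $\Delta_sG\ge k^{-4}$, or $V(x|K)\ge e^{\lambda k/2}$ for some $x\in\{i,j\}$.*

*Proof.* Consider adding $x$ to $K$. If $x\in\operatorname{cl}(K)$, then $F$ is unchanged and $\Psi$ does not decrease, by (8). Otherwise, either $\Psi(K)=0$, or $\delta(K)\ge2\mu k$ and $F(x|K)\ge k^3>\Psi(K)$. So $F+\Psi$ is nondecreasing. Truncating a nondecreasing function at a constant preserves monotonicity and each inequality $\Delta_s\ge0$.

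We may assume $|K|\le6k-2$. Let $A=\operatorname{cl}(K)$. Up to exchanging $i$ and $j$, there are three cases.

1. *$i,j\notin A$.* If $\delta(K)\ge2\mu k$, Lemma 2 gives $\Delta_s(F+\Psi)\ge k^3-84k^2\ge1$. Otherwise $\Psi$ vanishes on the square, and $\Delta_sF\ge0$ unless $\delta(K)<\mu k<\delta(Kij)$. In that event, (5) gives $k-2\le|K|\le9k/8$. Since $\delta(Kij)\le\mu k+4\mu$, we also get $\Delta_sG\ge-F(Kij)\ge-8\mu k^3e^{-a}\ge-k^5e^{-a}$.

2. *$i\in A$ and $j\notin A$.* Here $\Delta_sF=0$, and $A\to\operatorname{cl}(Kj)$ is an $i$-step. By (7) and (8), $\Delta_s\Psi=\Psi(i|K)-\Psi(i|Kj)$ is zero if $\psi_i(A)=0$, and at least $1/2$ otherwise.

3. *$i,j\in A$.* Here $\Delta_sF=0$ and $\Delta_s\Psi=2\psi_i(A)\psi_j(A)/k^4$.

This proves (a).

In the range of (b), $2\mu k\le\delta\le5\mu k-1$ on the square. So $F\le F^*-k^3$ there, and the truncation has no effect. The three cases give $\Delta_sG\ge k^{-4}$, unless $\psi_x(A)=0$ for some $x\in\{i,j\}\cap A$.

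For such an $x$, take an $x$-chain $A_0\to\dots\to A_m=A$ with $|A_0|<3k$, given by squares $(x,j_r|K_r)$ for $0\le r<m$. Induction using (6) shows that $A_r\subseteq\operatorname{cl}(K_0j_0\cdots j_{r-1})$. Hence $4k-2\le|A|\le3k+m+t$, so $m\ge k-2-t$.

Order $B=A-x$ so that the predecessors of each $j_r$ are exactly $A_r-x$. Since $|B\setminus K|\le t$, at least $m-t$ of the $j_r$ lie in $K$, and (4) applies to each of them. Keeping only this $B$ and this ordering, we obtain from (3) that
$$V(x|K)\ge\frac{N^{-t}4^{-L}}{3\,L!}\,e^{(3\lambda/4)(k-2-2t)}\ge e^{\lambda k/2}.\qquad∎$$

### D. Adding the Scales

Let $k_w=4^{w-1}\lceil\ln^2N\rceil$ for $1\le w\le w^*$, where $w^*$ is the last index that gives a scale. W.h.p. the conclusion of Lemma 1 holds for all of them. We mark the objects of scale $k_w$ with the subscript $w$.

Let $G_0(S)=m(4k_1-m)$ with $m=\min\{|S|,2k_1\}$. This function is nondecreasing and submodular, and $\Delta_sG_0=2$ when the top of $s$ has size at most $2k_1$. Define
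$$\tilde h=\sum_{w=0}^{w^*}b_wG_w,\qquad b_0=1,\qquad b_w=b_{w-1}\,e^{a_w}k_w^{-9}.$$

We check that $\tilde h$ is admissible. Let $s=(i,j|K)$ be selected. By Lemma 3(a), at most one $w$ has $\Delta_sG_w<0$, and for that $w$,
$$b_w\Delta_sG_w\ge-b_{w-1}k_w^{-4}.$$
If $w=1$, this is absorbed by $G_0$. If $w\ge2$, then $|K|$ is in the range of Lemma 3(b) for the scale $k_{w-1}$. Suppose that $V(x|K)\ge e^{\lambda k_{w-1}/2}$ for some $x\in\{i,j\}$. We have $x\notin\operatorname{cl}_w(K)$ by Lemma 3(a). Submodularity, Lemma 1 and (3) then give
$$g_w(x|\operatorname{cl}_w(K))\le g_w(x|K)\le\mu_w+\eta_w-\lambda k_{w-1}/2<0,$$
which is impossible because $\operatorname{cl}_w(K)$ is a minimizer. Hence $\Delta_sG_{w-1}\ge k_{w-1}^{-4}$, and $\Delta_s\tilde h\ge0$.

The function $\tilde h$ is nondecreasing and is at most $4k_1$ on singletons. On sets of size at least $6k_{w^*}$ it equals a constant that is at least $b_{w^*}$. Since $\lambda^2/\ln N\ge(\ln N)^{1/2}$ and $\ln^2k_w\le(\ln N)^{2/5}$, we have $a_w\ge18\ln k_w$. Therefore
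$$\ln b_{w^*}\ge\frac12\sum_wa_w=\Omega\Big(\frac{\lambda^2}{\ln N}\sum_w\frac1{\ln k_w}\Big)=\Omega\Big(\frac{\lambda^2\ln\ln N}{\ln N}\Big).$$
The last step is a harmonic sum: $\ln k_w$ runs in steps of $\ln4$ from $O(\ln\ln N)$ to about $(\ln N)^{1/5}$. The term $\ln(4k_1)=O(\ln\ln N)$ is negligible in comparison, so $h=\tilde h/\tilde h([N])$ proves Theorem 1. ∎

## IV. An Inverse Polylogarithmic Fraction Is Enough

In this section we prove Theorem 2. We first derive subadditivity with a polynomial loss inside a block of variables, and then use the other blocks to cancel the loss.

### A. Conditioning on Many Variables

Let $K$, $B$ and $\{x\}$ be disjoint. A *ladder for $x$ from $K$ to $K\cup B$* is an ordering $b_1,b_2,\dots$ of $B$ for which every square $(x,b_r|Kb_1\cdots b_{r-1})$ is selected. Summing these squares gives $h(x|K\cup B)\le h(x|K)$ for every admissible $h$.

We use a theorem of Fill and Pemantle [11, Theorem 3.2]. Suppose the edges of the $m$-cube are open independently with probability $z/m$, where $z\ge e$ is fixed. Then the probability of an increasing open path from bottom to top tends to $(1-\xi)^2$, where $\xi\in(0,1)$ solves $\xi=e^{z(\xi-1)}$. For $z=10$ this limit exceeds $1/2$.

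**Lemma 4.** *If $m=|B|$ is sufficiently large and $p\ge m^{-1/10}$, a ladder exists with probability at least $1-\exp(-m^{1/4})$.*

*Proof.* The relevant squares correspond to the edges of the cube $2^B$. We may assume that our sample contains two independent samples of density $p/2$. Put $r=\lceil2m^{1/4}\rceil$ and $\ell=\lceil m^{2/5}\rceil$. Choose disjoint sets $B_{uv}\subseteq B$ of size $3\ell$, for $1\le u<v\le r$.

For each $u$, take two greedy walks in the first sample. One goes up from $\emptyset$, adding elements of $\bigcup_{v>u}B_{uv}$. The other goes down from $B$, deleting elements of $\bigcup_{v<u}B_{vu}$. Each walk stops when at most $\ell$ of its elements are unused. The probability that some walk gets stuck earlier is at most $2rm\,e^{-p\ell/2}$.

Let $P_u\subseteq P'_u$ be the two endpoints. The subcubes $[P_u,P_u']$ have dimension at least $m/2$. They are disjoint, because $P_u\setminus P'_v$ meets $B_{uv}$ for $u<v$. By the cited theorem, the second sample crosses each of them with probability at least $1/2$, independently. The total failure probability is at most $2rm\,e^{-p\ell/2}+2^{-r}\le\exp(-m^{1/4})$. ∎

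### B. Subadditivity with a Polynomial Loss

**Lemma 5.** *Let $p=C_0/\ln^4N$ with $C_0$ a large constant, and fix $A\subseteq[N]$ with $|A|\ge\sqrt N/2$. With probability $1-N^{-\omega(1)}$, every admissible $h$ satisfies*
$$J_A:=\max_{x\in A}\big[h(x)-h(x|A-x)\big]\ge0\qquad\text{and}\qquad h(A)\le\sum_{x\in A}h(x)+N^{1/4}J_A.$$

*Proof.* All sets in this proof are subsets of $A$. Every random event that we use concerns the sample alone and fails with probability $N^{-\omega(1)}$.

Subtracting an additive function from $h$ changes neither the hypothesis nor the claim, so assume $h(x|A-x)=0$ for all $x$. Write $J=J_A$ and $M=\lceil\ln^{40}N\rceil$. By Lemma 4 and a union bound, every $x$ has a ladder from every $K\not\ni x$ of size at most $2M$ to $A-x$. So $h$ is nonnegative and nondecreasing on sets of size at most $2M$, and $0\le h(x)\le J$.

Let $\bar h_l$ be the average of $h$ over the $l$-sets, and let $u_l=\bar h_{l+1}-\bar h_l$. We will bound $\bar h_M$ by showing that $u_l$ grows slowly.

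*Step 1: the first levels.* For each $S=Kyz$ of size two or three, some $x$ has all of $(x,y|K)$, $(x,z|K)$ and $(y,z|Kx)$ selected. Indeed, these events have probability $p^3$ and are independent over $x$. Summing the three squares gives
$$h(S)\le h(Sx)\le h(Kx)+h(Ky)+h(Kz).\tag{9}$$
Hence $u_0,u_1,u_2\le9J$.

*Step 2: a random tree of squares.* For $3\le j\le M$, put $q_j=1-e^{-pj^2/10}$. Let $d=d_j$ be the largest integer with
$$2d\le j+1,\qquad2^d\le M,\qquad2^d\ln(1/q_j)\le(\ln N)/20.$$
Then $d\ge2$. Put $m=j+d\le2M$.

Choose a uniform $m$-set $T$ as the root of a binary tree, and mark a uniform element $x\in T$. At each node $P$ of depth less than $d$, choose uniformly a selected square with top $P$ whose pair $\{y,z\}$ is unmarked. The children are $P-y$, in which $z$ becomes marked, and $P-z$, in which $y$ becomes marked. Marks are inherited. The experiment fails if some node has no such square.

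Marked elements are never removed, so different nodes are different sets and examine different squares. Each internal node has at least $(j+1)/2$ unmarked elements, and hence at least $j^2/10$ unmarked pairs. Averaged over the sample, the success probability $Q$ is therefore at least $q_j^{2^d}\ge N^{-1/20}$. On success, summing the chosen squares gives
$$h(T-x)\le h(T)\le\sum_{\text{leaves }U}h(U)-\sum_{\text{bottoms }U}h(U).\tag{10}$$

*Step 3: each term is almost uniform.* Let $\varepsilon=N^{-1/20}$. Fix a position in (10), namely $T-x$, a leaf or a bottom, and let $m-r$ be its size. Thus $1\le r\le d+1$.

Let $U$ and $R$ be disjoint sets of sizes $m-r$ and $r$. Let $\varphi(U,R)\in[0,1]$ be the probability, given the sample and $T=U\cup R$, that the experiment succeeds with $U$ in this position. By symmetry, its mean is $Q/\binom mr\ge N^{-1/20-o(1)}$.

In such an outcome, every internal node meets $R$. For the position $T-x$, every node contains $x$. For the other positions, let $U$ be a leaf, or the bottom chosen at some node. The internal nodes on the path from the root to that place strictly contain $U$. Any other node contains the element that was marked where its branch left this path, and that element is not in $U$.

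So $\varphi(U,R)$ depends only on squares whose top lies in $U\cup R$ and meets $R$. Pairwise disjoint sets $R$ thus give independent variables. The average of $\varphi(U,R)$ over all $R$ is an average of averages over $\lfloor(|A|-|U|)/r\rfloor$ disjoint sets. By Hoeffding's inequality for such averages [12, Section 5], it is within a factor $1\pm\varepsilon$ of its mean, except with probability $\exp(-N^{3/10-o(1)})$.

A union bound over the $N^{O(M)}$ choices of $j$, position and $U$ now applies. Given the sample, each $U$ occupies each position of its size, on success, with probability $(1\pm\varepsilon)Q/\binom{|A|}{|U|}$.

*Step 4: a recursion.* There are $2^d$ leaves of size $j$, and $2^l$ bottoms of size $m-2-l$ for $0\le l<d$. Averaging (10), and using $h\ge0$, gives
$$\bar h_{m-1}\le2^d\bar h_j-\sum_{l=0}^{d-1}2^l\bar h_{m-2-l}+2M\varepsilon\bar h_{m-1}.$$
This rearranges to
$$\sum_{l=j}^{m-2}2^{m-2-l}u_l\le2^{d-1}u_{j-1}+2M\varepsilon\bar h_{m-1}.\tag{11}$$
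The left side is at least $\bar h_{m-1}-\bar h_j$, and $u_{j-1}\le\bar h_j\le\bar h_M$. So (11) implies $\bar h_{m-1}\le M\bar h_M$, and its last term is at most $\zeta=2M^2\varepsilon\bar h_M$.

The weights on the left of (11) sum to $2^{d-1}-1$. Thus every $l\in[j,m-2]$ has $u_l\le Mu_{j-1}+\zeta$, and some $l$ in this range has
$$u_l\le(1+2^{2-d})u_{j-1}+\zeta.$$
Start at $j=3$, and repeat with $j=l+1$ for such an $l$ until $j>M$. With $\Gamma=\exp(\sum_{j=3}^M2^{2-d_j})$, all $l<M$ then satisfy $u_l\le2M\Gamma(9J+M\zeta)$. Hence
$$\bar h_M\le18M^2\Gamma J+4M^5\Gamma\varepsilon\,\bar h_M.\tag{12}$$

By the maximality of $d_j$,
$$2^{-d_j}\le2^{-j/2}+\frac2M+\frac{40\ln(1/q_j)}{\ln N}.$$
Also $\sum_j\ln(1/q_j)\le\int_0^\infty-\ln(1-e^{-pz^2/10})\,dz=O(p^{-1/2})$. Therefore
$$\ln\Gamma=O\Big(1+\frac1{\sqrt p\,\ln N}\Big)=O\Big(1+\frac{\ln N}{\sqrt{C_0}}\Big).$$
This estimate is the source of the exponent four. For large $C_0$ we have $\Gamma\le N^{1/40}$, and (12) gives $2\bar h_M\le N^{1/4}J$.

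*Step 5: the remaining variables.* Call an $M$-set $S$ *good* if each $x\in A\setminus S$ has a ladder from $\emptyset$ to $S\cup\{y\in A:y<x\}$. By Lemma 4 and Markov's inequality, more than half of the $M$-sets are good. At least half have $h(S)\le2\bar h_M$. A set with both properties gives $h(A)\le2\bar h_M+\sum_{x\in A\setminus S}h(x)$, which proves the lemma. ∎

### C. Removing the Loss

Partition $[N]$ into $b=\lfloor\sqrt N\rfloor$ blocks, each of size at least $\sqrt N/2$. W.h.p. the conclusion of Lemma 5 holds for all of them.

Given an admissible $h$, list the variables as follows. First comes a block $A$ with the smallest $J_A$, and then the other blocks in a fixed order. Each other block $B$ is listed in increasing order, except that an element attaining $J_B$ is moved to its end.

Let $x$ belong to such a block $B$, and let $P$ be the set of its predecessors. A ladder from $\emptyset$ to $P$ gives $h(x|P)\le h(x)$. If $x$ is last in $B$, a ladder from $B-x$ to $P$ gives the stronger bound
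$$h(x|P)\le h(x|B-x)=h(x)-J_B.$$
The ladder required is determined by $A$, by $x$ and by the last element of $B$. So at most $N^3$ ladders are needed over all $h$, and each has length at least $\sqrt N/2$. By Lemma 4, w.h.p. they all exist. Summing,
$$h([N])\le\sum_xh(x)+N^{1/4}J_A-(b-1)J_A\le\sum_xh(x).$$
This proves Theorem 2. ∎

*Remark.* If $p\ge N^{-1/50}$, then w.h.p. $P_p^*>0$. To see this, take $M=\lceil N^{1/5}\rceil$. Ladders and (1) make $h$ nondecreasing on sets of size at most $M+1$, and (9) holds for all $S$ with $2\le|S|\le M$. In both cases there are $N^{O(M)}$ events, each failing with probability $\exp(-\Omega(N^{1/4}))$. Ladders from $\emptyset$ to $[x-1]$, for $x>M$, then give $1\le h([N])\le(3^M+N)\beta$. For $p=N^{-\theta}$ with $0<\theta\le1/50$, the relaxed LP therefore proves a bound that is positive and, by Theorem 1, superpolynomially weak.

## V. An Application: The Repair Bandwidth of Regenerating Codes

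### A. The Regenerating Code Problem

In an $(n,n-1,n-1)$ regenerating code [13], a unit-sized file is stored on $n$ nodes of capacity $\alpha$. Any $n-1$ nodes recover the file. Node $j$ is repaired from messages $S_{i,j}$ of size $\beta$, one from each node $i\ne j$.

As in [3], we use only the $N=n(n-1)$ messages as variables. Let $\Omega$ be the set of all messages, $O_i$ those sent by node $i$, and $U_j$ those received by node $j$. The problem-specific constraints, without symmetry relations, are
$$h(O_i)\le\alpha,\qquad h(S_{i,j})\le\beta,\qquad h(U_j\cup O_j)=h(U_j),\qquad h(\Omega\setminus O_i)\ge1.$$
With all elemental inequalities present and $\alpha$ unrestricted, the minimum repair bandwidth is $\beta=1/\binom n2$ (see, e.g., [5]).

### B. The Bound from the Relaxed LP

**Corollary.** *Consider these constraints together with (1) and the selected squares.*

*(a) If $\theta\in(0,1]$ is fixed and $p\le N^{-\theta}$, then w.h.p. the point $(\alpha,\beta)=(1,N^{-c\theta^2\ln\ln N})$ is feasible.*

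*(b) If $p\ge17C_0/\ln^4N$, then w.h.p. every feasible point has $\beta\ge1/\binom n2$.*

*Proof.* (a) Apart from singletons, the problem-specific constraints involve only sets of size at least $n-1$. The function of Theorem 1 equals $1$ on all such sets.

(b) Let $E=\{S_{i,j}:i>j\}$. Theorem 2, applied to $E$, gives $h(E)\le\binom n2\beta$.

Put $E_j=E\cup O_1\cup\dots\cup O_{j-1}$ and $K_j=U_j\cup(O_j\cap E)$. Then $K_j\subseteq E_j$ and $E_n=\Omega$. Add the elements of $O_j\setminus E$ one at a time, using a ladder for each to remove $E_j\setminus K_j$ from the conditioning. This gives
$$h(E_{j+1})-h(E_j)\le h(U_j\cup O_j)-h(K_j)=h(U_j)-h(K_j)\le0.$$
The last inequality follows from (1) and a ladder to $\Omega-x$ for each $x\in O_j\cap E$. We have used $O(N)$ fixed ladders, each of length at least $N/3$, and w.h.p. they all exist. Hence $h(\Omega)\le h(E)$.

Finally, define $f(S)=h(\Omega\setminus S)-h(\Omega)$ on the subsets of $O_n$. The squares of $f$ correspond to distinct squares of $h$ by complementation, so each is selected independently with probability $p\ge C_0/\ln^4(n-1)$. Theorem 2 and (1) give $f(O_n)\le\sum_{x\in O_n}f(x)\le0$. Therefore
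$$1\le h(\Omega\setminus O_n)\le h(\Omega)\le\binom n2\beta.\qquad∎$$

## VI. Conclusion

For subadditivity and for the minimum repair bandwidth, uniform random selection can discard all but a vanishing fraction of the elemental inequalities, but it cannot save a fixed power of $N$. This gives a quantitative reason for structured selection rules such as that of [3].

The results are asymptotic and make no claim about small instances such as $N=30$. Theorem 1 also does not cover LPs in which symmetry relations identify joint entropies, since one selected square then stands for a whole orbit. We have located the threshold for exactness between $N^{-O(1/\sqrt{\ln\ln N})}$ and $O(1/\ln^4N)$, and its precise order remains open.
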